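\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\Lm{\Lambda}
\def\ox{\bar x}
\def\oy{\bar y}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof.} }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf AN EXTREMAL PRINCIPLE FOR NONCONVEX TANGENTIAL MODELS OF FINITE AND INFINITE SYSTEMS OF SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

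{\small\noindent{\bf Abstract.} We prove an extremal principle in $\R^n$ in which every set of a finite or infinite system may be replaced by a nonconvex first-order model. The underlying intersection theorem contains both the Kruger--Mordukhovich principle and Boltyanskii's method of tents, which cannot be combined in terms of limiting normals. The multipliers belong to a new scale of normal cones defined by continuous deformations. Its first member is the limiting cone. Its last member characterizes, with the exact modulus, metric regularity with continuous selections. As applications, we derive the nonconvex conical hull intersection property and optimality conditions for semi-infinite programs from a qualification condition imposed on the models alone.}

\section{Introduction}

Necessary optimality conditions rest on theorems saying that sets which cannot be separated intersect in a stable way. There are two classical methods of proving them. The variational method leads to the extremal principle of Kruger and Mordukhovich \cite{M}. It applies to arbitrary closed sets, but its normals are collected from a whole neighborhood of the reference point. The topological method of Boltyanskii \cite{Bo} and Halkin \cite{H} uses Brouwer's theorem and needs only a first-order approximation of each set at one point, but these approximations must be convex. See \cite{I,Y} for rules that mix pointwise differentiability with Lipschitz continuity.

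Mordukhovich and Phan \cite{MP1,MP2} proposed to work with {\em nonconvex} tangent cones and with limiting normals to them, and so reached countable systems of sets. Their principle assumes extremality of the cones, whereas an optimal solution gives extremality of the sets. In \cite{MP2} the passage from sets to cones is therefore a hypothesis, the {\em conical hull intersection property} (CHIP). It is verified there under linear regularity or a special structure of the sets themselves. The later theories of infinite systems in \cite{KL,MPA} are also variational. This leaves open whether nonconvex approximations can decide, as convex ones do, that the sets intersect.

Limiting normals cannot settle this. Answering a question of Sussmann, Bressan \cite{Br} found two closed sets in $\R^4$ that meet only at the origin, although a Boltyanskii cone to one and the Clarke tangent cone to the other are strongly transversal. Example~\ref{hopf} below shows a similar obstruction for the tangent cones of two semialgebraic sets.

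We show that the two methods do admit a common generalization. A vector fails to be a limiting normal when single points of the set can be moved so that the corresponding linear function increases at a linear rate. Asking the same of continuous $k$-parameter families of points gives cones
$$N=N_0\subset N_1\subset\dots\subset N_\infty .$$
Our main results, Theorems~\ref{inter} and~\ref{EP}, are an intersection theorem and an extremal principle for arbitrary closed first-order models and arbitrary index sets. If the approximation errors occupy at most $k+1$ dimensions, these theorems hold with $N_k$. In the resulting optimality conditions only the abnormal multipliers need $N_k$, while the normal ones remain limiting normals.

The cone $N_\infty$ also has an exact meaning of its own. By Theorem~\ref{crit}, the coderivative criterion written with $N_\infty$ is {\em necessary and sufficient} for metric regularity with continuous selections. Sufficient conditions for continuous calm selections were known for mappings with convex-valued inverses and their perturbations \cite{D}, and for Lipschitzian mappings with surjective Clarke Jacobians. The latter case was conjectured by Dontchev (see \cite{VADU}) and proved in \cite{AIZ}.

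Several ideas come from elsewhere. The cone $N_\infty$ is defined through the weak slope of metric critical point theory \cite{CDM,IS}, and Lemma~\ref{decr} is a parametric relative of the deformation lemmas of that theory. Campa and Degiovanni \cite{CD} used deformations to construct convex tangent and normal cones. The closest nonconvex relatives of $N_\infty$ are the microsupport \cite{KS} and Vichery's homological subdifferential \cite{V}, both defined by cohomology. Grading by the dimension of the parameter is suggested by Michael's selection theorem \cite{Mi}.

Section~2 collects the standard facts we need. Section~3 introduces the new cones and proves the selection theorems. Section~4 contains the intersection theorem, the extremal principle, and the CHIP. Section~5 gives optimality conditions.

Throughout, $E$ and $Y$ are finite-dimensional normed spaces whose duals carry the dual norms, and $\R^n$ is Euclidean. We write $B(x,r)$ for the closed ball and $\Pi(x;M)$ for the set of Euclidean projections of $x$ onto $M$. The letter $J$ always denotes a finite subset of the index set $I$.

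\section{Basic Tools of Variational Analysis}

We follow \cite{M,RW}. The {\em tangent cone} $T(\ox;M)$ consists of the limits of $(x_j-\ox)/t_j$ with $x_j\in M$ and $t_j\downarrow0$. Its polar is the cone $\widehat N(\ox;M)$ of {\em Fr\'echet normals}. For closed $M$, the {\em limiting normal cone} $N(\ox;M)$ is the outer limit of $\widehat N(x;M)$ as $x\to\ox$ in $M$. It is also the outer limit of $\R_+(z-\Pi(z;M))$ as $z\to\ox$. The mapping $N(\cdot;M)$ has closed graph, and $N(x;M)\subset N(0;M)$ if $M$ is a cone.

We use two calculus rules. The first is \cite[Theorem~6.42]{RW}: if finitely many closed sets $M_i$ satisfy
\begin{equation}\label{nqc}
\Big[\sum_{i\in J}x_i^*=0,\ \ x_i^*\in N(\ox;M_i)\Big]\Longrightarrow\big[x_i^*=0\text{ for all }i\in J\big],
\end{equation}
then
\begin{equation}\label{int}
N\Big(\ox;\bigcap_{i\in J}M_i\Big)\subset\sum_{i\in J}N(\ox;M_i).
\end{equation}
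The second follows from the sum rule for the limiting subdifferential $\partial$ \cite[Theorem~2.33]{M}: if $\ph$ is locally Lipschitzian and $\ph(x)\ge\ph(\ox)-o(\|x-\ox\|)$ on a closed set $M\ni\ox$, then
\begin{equation}\label{sum}
0\in\partial\ph(\ox)+N(\ox;M).
\end{equation}

The next lemma is a variant of \cite[Theorem~2.2]{MP2} for limiting normals.

\begin{Lemma}\label{cones} {\bf (limiting normals to cone intersections).} Let $M_i\subset\R^n$, $i\in I$, be closed cones such that \eqref{nqc} holds at the origin for every $J$. Then
$$N\Big(0;\bigcap_{i\in I}M_i\Big)\subset\cl\bigcup_J\sum_{i\in J}N(0;M_i).$$
\end{Lemma}
\pf Put $M:=\bigcap_{i\in I}M_i$ and $M_J:=\bigcap_{i\in J}M_i$. It suffices to consider vectors $z-v$ with $v\in\Pi(z;M)$. After moving $z$ toward $v$, we may assume that $\Pi(z;M)=\{v\}$. Choose $v_J\in\Pi(z;M_J)$. Then $\|z-v_J\|\le\|z-v\|$ and every cluster point of the net $(v_J)$ lies in $M$, so $v_J\to v$. Finally, $z-v_J\in N(v_J;M_J)\subset N(0;M_J)$, and \eqref{int} applies.\h

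A system $\{\O_i\}_{i\in I}$ is {\em locally extremal} at $\ox\in\bigcap_i\O_i$ if there is a neighborhood $V$ of $\ox$ such that $V\cap\bigcap_i(\O_i-a_i)=\emptyset$ for families $(a_i)$ with $\sup_i\|a_i\|$ arbitrarily small. It has the {\em CHIP} at $\ox$ if $T(\ox;\bigcap_i\O_i)=\bigcap_iT(\ox;\O_i)$.

\section{Deformation Normals and Continuous Regularity}

Let $k\in\{0,1,\dots,\infty\}$. A {\em $k$-parameter set} is a compact subset of a finite-dimensional normed space of dimension at most $k$.

\begin{Definition}\label{def} {\bf (deformation normals).} Let $M\subset E$ be closed and $\ox\in M$. A vector $x^*\in E^*$ is {\sc $k$-ascending} at $\ox$ with rate $\sigma>0$ if there is $\delta>0$ with the following property. For every $k$-parameter set $P$ and every continuous $u\colon P\to M\cap B(\ox,\delta)$ there is a continuous $\eta\colon P\times[0,\delta]\to M$ such that
\begin{equation}\label{asc}
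\|\eta(p,t)-u(p)\|\le t\quad\text{and}\quad\la x^*,\eta(p,t)-u(p)\ra\ge\sigma t\quad\text{for all }p,t.
\end{equation}
The {\sc deformation normal cone} $N_k(\ox;M)$ consists of the vectors that are not $k$-ascending at $\ox$ with any rate.
\end{Definition}

Rescaling $t$ shows that this cone does not depend on the norm. We will use the following immediate consequence of \eqref{asc}.

\medskip
\noindent{\bf (O)} If $x^*$ is $k$-ascending at $\ox$ with constants $\sigma,\delta$, then every vector in $B(x^*,\sigma/2)$ is $k$-ascending with rate $\sigma/2$ at every point of $M\cap B(\ox,\delta/2)$.

\begin{Proposition}\label{prop} {\bf (elementary properties of deformation normals).}

{\bf (i)} The mapping $N_k(\cdot;M)$ has closed graph. We have $N_k\subset N_{k+1}$, and $N_k=N_\infty$ for $k\ge\dim E$. If $M$ is a cone, then $N_k(x;M)\subset N_k(0;M)$. Moreover,
$$N_k\big((x_1,x_2);M_1\times M_2\big)\subset N_k(x_1;M_1)\times N_k(x_2;M_2).$$

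{\bf (ii)} $N_0(\ox;M)=N(\ox;M)$.

{\bf (iii)} If $\Pi(\cdot;M)$ is single-valued near $\ox$, in particular if $M$ is convex or prox-regular, then $N_k(\ox;M)=N(\ox;M)$ for all $k$.

{\bf (iv)} If $f$ is locally Lipschitzian and $(x^*,-y^*)\in N_k((\ox,f(\ox));\gph f)$, then $x^*$ belongs to the Clarke subdifferential of $\la y^*,f\ra$ at $\ox$.
\end{Proposition}
\pf (i) Closedness follows from (O), and monotonicity is clear. If $k\ge\dim E$, apply the definition to $P=M\cap B(\ox,\delta)$ and $u={\rm id}$ to get a map $\eta_0$. Then $\eta_0(u(p),t)$ serves for every $P$ and $u$. For a cone, scaling gives $N_k(\lambda x;M)=N_k(x;M)$ for $\lambda>0$, and we let $\lambda\downarrow0$. For a product, move one component and keep the other fixed.

(ii) By \eqref{asc}, a Fr\'echet normal is never ascending. Hence $N\subset N_0$ by (i). Conversely, let $x^*\notin N(\ox;M)$ with $\|x^*\|=1/2$ in a Euclidean norm. There are $\gamma,\delta>0$ such that $\dist(x^*;N(x;M))\ge\gamma$ on $M\cap B(\ox,2\delta)$. Take $x\in M$ and $t>0$ with $\|x-\ox\|+t\le2\delta$, and let $x'\in\Pi(x+tx^*;M)$. From $\|x'-x-tx^*\|\le t\|x^*\|$ we get $\|x'-x\|\le t$ and $\|x'-x\|^2\le2t\la x^*,x'-x\ra$. Since $x^*-(x'-x)/t\in N(x';M)$, also $\|x'-x\|\ge\gamma t$. Thus
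\begin{equation}\label{step}
\|x'-x\|\le t,\qquad\la x^*,x'-x\ra\ge\gamma^2t/2.
\end{equation}
Starting from $u\in M\cap B(\ox,\delta)$, make $q$ such steps with $t=\delta/q$ and interpolate linearly. The resulting curves on $[0,\delta]$ are $1$-Lipschitzian. As $q\to\infty$, a subsequence converges to a curve in $M$ that satisfies \eqref{asc} with $\sigma=\gamma^2/2$.

(iii) A single-valued projection is continuous. So for $x^*$ as in (ii) and small $\delta$ we can take $\eta(p,t):=\Pi(u(p)+tx^*;M)$ by \eqref{step}.

(iv) Otherwise there is an arbitrarily short $v$ such that $\la x^*,v\ra$ exceeds the Clarke directional derivative of $\la y^*,f\ra$ at $\ox$ in the direction $v$. Moving $(x,f(x))$ to $(x+tv,f(x+tv))$ shows that $(x^*,-y^*)$ is ascending.\h

The proof of (i) shows that $x^*\in N_\infty(\ox;M)$ exactly when the restriction of $-\la x^*,\cdot\ra$ to $M$ has zero weak slope \cite{CDM} at $\ox$. The next example shows that the new cones can be nonconvex and that they depend on $k$.

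\begin{Example}\label{ex} {\bf (computation of deformation normals).} \rm
{\bf (i)} For the complementarity cone $M=\{x\in\R^2_+\mid x_1x_2=0\}$ and $k\ge1$ we have
$$N_k(0;M)=\{x^*\mid x_1^*x_2^*\ge0\}.$$
Indeed, parametrize $M$ by $u(p)=(\max\{p,0\},\max\{-p,0\})$. If $x_1^*x_2^*<0$, a shift of the parameter gives an ascent. If $x_1^*,x_2^*>0$, every small deformation of the path $u$ still passes through the origin, where the second inequality in \eqref{asc} fails. The remaining vectors lie in $N(0;M)$. This is the cone of C-stationarity, whose topological role was found in \cite{JRS}.

{\bf (ii)} Let $M=\{(x,s)\in\R^q\times\R\mid s\le\|x\|\}$, so that $N(0;M)=\{(b,\lambda)\mid\|b\|=\lambda\}$. Then $N_k(0;M)=N(0;M)$ for $k\le q-2$, while $N_k(0;M)=\co N(0;M)$ for $k\ge q$.

Indeed, translations by the vectors $(v,-\|v\|)$ map $M$ into itself, so $N_k(0;M)\subset\co N(0;M)$. It remains to test $x^*=(b,1)$ with $\|b\|<1$. Let $k\le q-2$, write $u=(w,s)$, and fix a small $\theta>0$. Since $k+1<q$, general position gives a continuous nowhere vanishing $W$ on $P\times(0,\delta]$ with $\|W-w\|\le\theta t$. After rescaling time, $\eta=(W+tW/\|W\|,\,s+(1-\theta)t)$ is an ascent. If $k\ge q$, take $u(p)=(p,\|p\|)$ on a ball. For small $t$, Brouwer's theorem gives $p$ at which the first component of $\eta(p,t)$ vanishes. There $\la x^*,\eta\ra\le0\le\la x^*,u\ra$, so no ascent exists.
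\end{Example}

We now assemble local ascents into a global deformation. The following lemma plays the part of Ekeland's principle in our arguments.

\begin{Lemma}\label{decr} {\bf (continuous decrease principle).} Let $M\subset E$ be closed, $P$ a $k$-parameter set, and $\tau>0$. Let $u_0\colon P\to M$ and $\phi\colon E\times P\to[0,\infty)$ be continuous, and put
$$Z:=\big\{(x,p)\in M\times P\ \big|\ \phi(x,p)+\tau\|x-u_0(p)\|\le\phi(u_0(p),p)\big\}.$$
For each $(x,p)\in Z$ with $\phi(x,p)>0$, assume that $\nabla_x\phi$ exists and is continuous near $(x,p)$, and that $-\nabla_x\phi(x,p)$ is $k$-ascending at $x$ with a rate greater than $\tau$. Then there is a continuous $h\colon P\times[0,1]\to M$ such that
$$h(p,0)=u_0(p),\qquad(h(p,s),p)\in Z,\qquad\phi(h(p,1),p)=0\quad\text{for all }p,s.$$
\end{Lemma}
\pf The set $Z$ is compact. Call a continuous $u\colon P\to M$ a {\em section} if $(u(p),p)\in Z$ for all $p$. A {\em descent} from $u$ is a continuous $h\colon P\times[0,1]\to M$ with $h(\cdot,0)=u$ and
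$$\phi(h(p,s),p)+\tau\|h(p,s)-u(p)\|\le\phi(u(p),p).$$
By the triangle inequality, each $h(\cdot,s)$ is a section, and a concatenation of descents is a descent.

{\em Step 1: a local descent.} Fix $z=(\hat x,\hat p)\in Z$ with $\phi(z)>0$. Let $\sigma>\tau$ and $\delta$ be the constants of Definition~\ref{def} for $x^*:=-\nabla_x\phi(z)$. Choose $\rho\in(0,\delta]$ such that $\|\nabla_x\phi(x,p)+x^*\|\le\sigma-\tau$ whenever $\|x-\hat x\|\le2\rho$ and $\|p-\hat p\|\le\rho$. Put
$$\chi_z(x,p):=\max\{0,\ \rho-\|x-\hat x\|-\|p-\hat p\|\}.$$
Given a section $u$, let $t(p):=\chi_z(u(p),p)$. Take $\eta$ from Definition~\ref{def} for the restriction of $u$ to the compact set $P':=\{p\mid\|u(p)-\hat x\|+\|p-\hat p\|\le\rho\}$. Define $h(p,s):=\eta(p,st(p))$ on $P'$ and $h(p,s):=u(p)$ on $\{t=0\}$. These closed sets cover $P$ and the formulas agree on their intersection, so $h$ is continuous. By \eqref{asc} and the mean value theorem,
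\begin{equation}\label{loc}
\|h(p,s)-u(p)\|\le st(p),\qquad\phi(h(p,s),p)\le\phi(u(p),p)-\tau st(p).
\end{equation}
Thus $h$ is a descent.

{\em Step 2: a uniform decrease.} Fix $\alpha>0$. By compactness there are $z_1,\dots,z_l$ and $\gamma>0$ with $\max_j\chi_{z_j}\ge2\gamma$ on $Z\cap\{\phi\ge\alpha\}$. Starting from any section $u$, perform Step~1 for $z_1,\dots,z_l$ in turn. Let $t_j(p)$ be the successive times and $S(p)$ their sum. All intermediate points are within $S(p)$ of $u(p)$. Since $\chi_{z_j}$ is $1$-Lipschitzian in $x$,
$$S(p)\ge t_j(p)\ge\chi_{z_j}(u(p),p)-S(p)\quad\text{for each }j.$$
Hence $S(p)\ge\gamma$ whenever $\phi(u(p),p)\ge\alpha$. By \eqref{loc}, this cycle lowers $\phi$ by at least $\tau\gamma$ at such $p$ and raises it nowhere. As $\gamma$ does not depend on $u$, finitely many cycles lead to a section on which $\phi<\alpha$.

{\em Step 3: passage to the limit.} Step~2 gives successive descents from $u_0$ to sections $u_1,u_2,\dots$ with $\phi(u_j(p),p)<2^{-j}$. Everything after $u_j$ stays within $2^{-j}/\tau$ of $u_j$. Run these descents on consecutive intervals accumulating at $s=1$. Their concatenation extends continuously to $s=1$ and has the required properties.\h

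Next we solve linear equations on an arbitrary closed set, continuously in parameters. Definition~\ref{def} gives no control of the rates, so the point is to obtain a constant that depends only on a distance to the normal cone. This is what later allows infinitely many sets.

\begin{Theorem}\label{lift} {\bf (continuous solutions on closed sets).} Let $M\subset E$ be closed, $A\colon E\to Y$ linear, $U\subset E$, and $0<\sigma<c$. Assume that
\begin{equation}\label{reg}
\dist\big(A^*y^*;N_k(x;M)\big)\ge c\|y^*\|\quad\text{for all }x\in M\cap U,\ y^*\in Y^*.
\end{equation}
Let $P$ be a $k$-parameter set, let $u\colon P\to M$ and $y\colon P\to Y$ be continuous, and put $r(p):=\|Au(p)-y(p)\|$. If $B(u(p),r(p)/\sigma)\subset U$ for all $p$, then there is a continuous $h\colon P\times[0,1]\to M$ with
$$h(p,0)=u(p),\qquad Ah(p,1)=y(p),\qquad\|h(p,s)-u(p)\|\le r(p)/\sigma.$$
\end{Theorem}
\pf We may assume that both norms are $C^1$ off the origin. Indeed, take $\lambda>1$ with $\lambda^2\sigma<c$ and smooth norms satisfying $\|\cdot\|\le\|\cdot\|'\le\lambda\|\cdot\|$. The statement for these norms, with the constants $\lambda\sigma<c/\lambda$, implies the original one. We may also replace $U$ by the compact union of the balls $B(u(p),r(p)/\sigma)$.

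The compact set $C:=\{A^*y^*+\sigma b^*\mid\|y^*\|=1,\ \|b^*\|\le1\}$ misses $N_k(x;M)$ for every $x\in M\cap U$. By (O) and compactness there is $\tau>0$ such that all vectors of $C$ are $k$-ascending with rate $2\tau$ at all these points. Choose $\ve\in(0,1/\sigma)$ so small that $\theta:=2\sigma\ve/\tau$ satisfies $\theta\le1/\sigma$ and $\theta\|A\|<1$. We apply Lemma~\ref{decr} with $u_0=u$ and
$$\phi(x,p):=\max\Big\{0,\ \|Ax-y(p)\|+\sigma\sqrt{\|x-u(p)\|^2+\ve^2r(p)^2}-(1-\sigma\ve)r(p)\Big\}.$$
Since $\phi(u(p),p)=2\sigma\ve r(p)$, every $(x,p)\in Z$ satisfies $\|x-u(p)\|\le\theta r(p)$, and so $x\in U$. If in addition $\phi(x,p)>0$, then $r(p)>0$ and $\|Ax-y(p)\|\ge(1-\theta\|A\|)r(p)>0$. Hence $\nabla_x\phi$ exists and is continuous near $(x,p)$, and $-\nabla_x\phi(x,p)\in C$.

The lemma gives a homotopy in $M$, within the balls $B(u(p),r(p)/\sigma)$, from $u$ to a map $u_1$. The residual $r_1:=\|Au_1-y\|$ satisfies
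$$r_1(p)+\sigma\|u_1(p)-u(p)\|\le(1-\sigma\ve)r(p).$$
In particular $B(u_1(p),r_1(p)/\sigma)\subset B(u(p),r(p)/\sigma)$, so the construction can be repeated with the same $U,\tau,\ve$. The successive homotopies lie in nested balls whose radii tend to zero uniformly in $p$. Their concatenation therefore extends continuously to $s=1$, where the residual vanishes.\h

We say that $F\colon\R^n\rightrightarrows\R^m$ is {\em continuously regular} around $(\ox,\oy)\in\gph F$ with modulus $\kappa>0$ if there is a continuous map $s$, defined for $(x,y)\in\gph F$ near $(\ox,\oy)$ and $y'$ near $\oy$, such that
$$y'\in F\big(s(x,y,y')\big),\qquad\|s(x,y,y')-x\|\le\kappa\|y'-y\|.$$
Without the continuity of $s$ this is metric regularity. The two properties differ, as the map $z\mapsto z^2/|z|$ of the complex plane shows. The next theorem is the counterpart of the Mordukhovich criterion \cite[Theorem~9.43]{RW}.

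\begin{Theorem}\label{crit} {\bf (characterization of continuous regularity).} A closed-graph mapping $F$ is continuously regular around $(\ox,\oy)\in\gph F$ if and only if
\begin{equation}\label{ker}
(0,y^*)\in N_\infty\big((\ox,\oy);\gph F\big)\Longrightarrow y^*=0.
\end{equation}
The infimum of the moduli equals $1/c_0$, where
$$c_0:=\inf\big\{\|x^*\|\ \big|\ (x^*,y^*)\in N_\infty\big((\ox,\oy);\gph F\big),\ \|y^*\|=1\big\}.$$
\end{Theorem}
\pf Since the cone is closed, \eqref{ker} means that $c_0>0$. Suppose first that $s$ exists with modulus $\kappa$, and let $\|y^*\|=1$ and $\kappa\|x^*\|<1$. Move $(x,y)\in\gph F$ to $(s(x,y,y+ty^*),y+ty^*)$. The displacement is at most $(1+\kappa)t$, and the value of $(x^*,y^*)$ grows by at least $(1-\kappa\|x^*\|)t$. So $(x^*,y^*)$ is $\infty$-ascending. This proves $c_0\ge1/\kappa$.

Conversely, let $0<\sigma<c<c_0$. By Proposition~\ref{prop}(i) there is a neighborhood $U$ of $(\ox,\oy)$ such that $\|x^*\|\ge c\|v^*\|$ whenever $(x^*,v^*)\in N_\infty(z;\gph F)$ and $z\in U$. Give $\R^n\times\R^m$ the norm $\max\{\|x\|,\|y\|/c\}$ and put $A(x,y):=y$. For each such normal,
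$$\|A^*y^*-(x^*,v^*)\|=\|x^*\|+c\|y^*-v^*\|\ge c\|y^*\|,$$
so \eqref{reg} holds. Let $P$ be a small compact neighborhood of $(\ox,\oy,\oy)$ in $\gph F\times\R^m$. Apply Theorem~\ref{lift} with the initial map $(x,y,y')\mapsto(x,y)$ and the right-hand side $y'$. The first component of $h(\cdot,1)$ is the required $s$, with $\kappa=1/\sigma$.\h

Under \eqref{ker}, the map $s(\ox,\oy,\cdot)$ is a continuous selection of $F^{-1}$ that is calm at $\oy$. By Proposition~\ref{prop}(iv), condition \eqref{ker} holds for a Lipschitzian map whose Clarke Jacobian consists of surjective matrices, which is the case of Dontchev's conjecture. The cone $N_\infty$ also obeys the usual intersection rule.

\begin{Corollary}{\bf (intersection rule for deformation normals).} Let $M_1,M_2\subset\R^n$ be closed, $\ox\in M_1\cap M_2$, and $N_\infty(\ox;M_1)\cap(-N_\infty(\ox;M_2))=\{0\}$. Then
$$N_\infty(\ox;M_1\cap M_2)\subset N_\infty(\ox;M_1)+N_\infty(\ox;M_2).$$
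\end{Corollary}
\pf Let $x^*$ lie outside the sum. Put $M:=M_1\times M_2\times\R_+$ and $A(u_1,u_2,\mu):=(u_1-u_2,\la x^*,u_1\ra-\mu)$, with maximum norms on the products. Suppose that
$$A^*(y^*,\lambda)=(y^*+\lambda x^*,-y^*,-\lambda)\in N_\infty\big((\ox,\ox,0);M\big).$$
Then $\lambda\ge0$ and $\lambda x^*$ lies in the sum. Hence $\lambda=0$, and then $y^*=0$. By closedness of the graph, \eqref{reg} holds near $(\ox,\ox,0)$ with some $c>0$. Fix $\sigma\in(0,c)$ and a small $\delta>0$. Apply Theorem~\ref{lift} on $P=(M_1\cap M_2\cap B(\ox,\delta))\times[0,\delta]$ with $u(x,t)=(x,x,0)$ and $y(x,t)=(0,\la x^*,x\ra+\sigma t)$. The endpoint has the form $(\eta,\eta,\mu)$ with $\eta\in M_1\cap M_2$, $\|\eta-x\|\le t$, and $\la x^*,\eta-x\ra\ge\sigma t$. Thus $x^*$ is $\infty$-ascending.\h

\section{Extremal Principle and CHIP for Nonconvex Models}

In this section $\{\O_i\}_{i\in I}$ is a system of subsets of $\R^n$ and $\ox\in\O:=\bigcap_i\O_i$. The index set is arbitrary. If it is infinite, we assume that the sets $\O_i$ are closed.

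\begin{Definition}\label{model} {\bf (first-order models).} Closed sets $M_i\ni0$, $i\in I$, form a {\sc model} of the system at $\ox$ if there are $r>0$, a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$, subspaces $L_i\subset\R^n$, and continuous maps $g_i\colon M_i\cap B(0,r)\to L_i$ such that
$$\ox+u+g_i(u)\in\O_i\quad\text{and}\quad\|g_i(u)\|\le\omega(\|u\|)\|u\|.$$
The model is of {\sc class $k$} if $\sum_i\dim L_i\le k+1$. Every model is of class $\infty$.
\end{Definition}

The following choices can be mixed freely in a finite system. For an infinite one, $r$ and $\omega$ must be common to all indices.

{\bf (a)} Any closed set is its own model: $M_i=\O_i-\ox$ and $L_i=\{0\}$.

{\bf (b)} A model that is a convex cone is a tent in the sense of Boltyanskii.

{\bf (c)} Let $f$ be continuous near $\bar z$, with values in $\R^m$, and let $f(\bar z+v)=f(\bar z)+f'(v)+o(\|v\|)$ for a continuous positively homogeneous $f'$. Then the tangent cone $\gph f'$ is a model of $\gph f$ with $\dim L_i=m$.

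{\bf (d)} Suppose that there are continuous maps $\pi_i$ from a common neighborhood of $\ox$ into $\O_i$ with $\|\pi_i(x)-x\|\le\ell\dist(x;\O_i)$ for a common $\ell$. Suppose also that the distance functions are equi-directionally differentiable at $\ox$, as assumed in \cite[Section~3]{MP2}. Then the cones $T(\ox;\O_i)$ form a model, with $g_i(u)=\pi_i(\ox+u)-\ox-u$.

\medskip
We call a model of class $k$ {\em qualified} if there are $c,r>0$ such that, for every $J$,
\begin{equation}\label{Q}
\Big\|\sum_{i\in J}x_i^*\Big\|\ge c\sum_{i\in J}\|x_i^*\|\quad\text{whenever }x_i^*\in N_k(u_i;M_i),\ u_i\in M_i\cap B(0,r).
\end{equation}
For cones it suffices to check $u_i=0$, by Proposition~\ref{prop}(i). For finite $I$, normalization and closedness of the graphs show that \eqref{Q} is equivalent to
\begin{equation}\label{Q0}
\Big[\sum_{i\in I}x_i^*=0,\ \ x_i^*\in N_k(0;M_i)\Big]\Longrightarrow\big[x_i^*=0\text{ for all }i\in I\big].
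\end{equation}

The next lemma combines Theorem~\ref{lift} with Brouwer's theorem. It gains one dimension by using the time of the homotopy as an additional parameter.

\begin{Lemma}\label{stable} {\bf (solvability under continuous perturbations).} Let $M\subset E$ be closed, $A\colon E\to Y$ linear, $\xi_0\in M$, $y_0\in Y$, $D\ge\|A\xi_0-y_0\|$, $\ve\ge0$, and $0<\sigma<c$. Assume \eqref{reg} on $U:=B(\xi_0,(D+3\ve)/\sigma)$. Let $L\subset Y$ be a subspace with $\dim L\le k+1$, and let $g\colon M\cap U\to L$ be continuous with $\|g\|\le\ve$. Then $A\xi=y_0+g(\xi)$ for some $\xi\in M\cap U$.
\end{Lemma}
\pf If $L=\{0\}$ or $\ve=0$, use Theorem~\ref{lift} with $P$ a point. Otherwise choose $e\in L$ and $e^*\in L^*$ with $\|e\|=\|e^*\|=\la e^*,e\ra=1$. Then $P:=\{p\in\ker e^*\mid\|p\|\le2\ve\}$ is a $k$-parameter set. The compact convex cylinder $C:=P+[-\ve,\ve]e$ contains the $\ve$-ball of $L$.

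Theorem~\ref{lift}, applied to the constant map $\xi_0$, gives a continuous $u_0\colon P\to M$ with $Au_0(p)=y_0+p$ and $\|u_0(p)-\xi_0\|\le(D+2\ve)/\sigma$. Fix an integer $q\ge1$. Starting from $u_0$, apply the same theorem $q$ times in each of the directions $\pm e$. This gives maps $u_j$, $|j|\le q$, with
$$Au_j(p)=y_0+p+(j\ve/q)e.$$
Consecutive maps are joined by homotopies in $M$ that move points by at most $\ve/(q\sigma)$. All the balls involved lie in $U$.

Use the homotopy between $u_j$ and $u_{j+1}$ to define a map on the slab $P+[j\ve/q,(j+1)\ve/q]e$. Together these form a continuous $s_q\colon C\to M\cap U$ with
$$\|As_q(b)-y_0-b\|\le(1+\|A\|/\sigma)\,\ve/q\quad\text{for all }b\in C.$$
By Brouwer's theorem, $g\circ s_q\colon C\to C$ has a fixed point $b_q$. The points $\xi_q:=s_q(b_q)$ satisfy $A\xi_q-y_0-g(\xi_q)\to0$. Any of their cluster points in the compact set $M\cap U$ is a solution.\h

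We can now prove the main estimate. It needs no regularity of the sets $\O_i$ beyond the existence of the model.

\begin{Theorem}\label{inter} {\bf (intersection theorem for nonconvex models).} Let $\{M_i\}_{i\in I}$ be a qualified model of $\{\O_i\}_{i\in I}$ at $\ox$, and put $\kappa:=2(1+c)/c$ with $c$ from \eqref{Q}. Then
\begin{equation}\label{est}
\dist\Big(\ox+v;\bigcap_{i\in I}(\O_i-a_i)\Big)\le\kappa\sup_{i\in I}\dist(v+a_i;M_i)+o(\rho)
\end{equation}
as $\rho:=\|v\|+\sup_i\|a_i\|\to0$. In particular, the intersection is nonempty for small $\rho$.
\end{Theorem}
\pf Take the same $r$ in Definition~\ref{model} and \eqref{Q}. Put
$$D:=\sup_i\dist(v+a_i;M_i)\le\rho,\qquad R:=2(1+\kappa)\rho,\qquad\ve:=\omega(R)R=o(\rho).$$
Let $\rho$ be so small that $R\le r$ and $3\ve\le\rho$. Fix $J$, give $E:=\R^n\times(\R^n)^J$ and $Y:=(\R^n)^J$ the maximum of the Euclidean norms of the components, and set
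$$M:=\R^n\times\prod_{i\in J}M_i,\qquad A\big(x,(u_i)\big):=(x-u_i)_{i\in J}.$$

We first check \eqref{reg} on $B(0,R)$. Here $A^*y^*=(\sum y_i^*,(-y_i^*))$. By Proposition~\ref{prop}, every deformation normal to $M$ has the form $(0,(x_i^*))$ with $x_i^*\in N_k(u_i;M_i)$. The distance between these two vectors is
$$\beta:=\Big\|\sum y_i^*\Big\|+\sum\|y_i^*+x_i^*\|.$$
If $\sum\|y_i^*\|=1$, then \eqref{Q} gives $\beta\ge\|\sum x_i^*\|\ge c\sum\|x_i^*\|\ge c(1-\beta)$. Thus \eqref{reg} holds with the constant $c/(1+c)=2/\kappa$, whatever $J$ is.

Choose $u_i^0\in\Pi(v+a_i;M_i)$, and put $\xi_0:=(v,(u_i^0))$ and $y_0:=(-a_i)_{i\in J}$. Then $\|\xi_0\|\le2\rho$ and $\|A\xi_0-y_0\|\le D$, so $B(\xi_0,\kappa(D+3\ve))\subset B(0,R)$. Apply Lemma~\ref{stable} with $\sigma=1/\kappa$, $L=\prod_{i\in J}L_i$, and $g(x,(u_i))=(g_i(u_i))$. We obtain $x\in B(v,\kappa(D+3\ve))$ and $u_i\in M_i$ such that
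$$\ox+x+a_i=\ox+u_i+g_i(u_i)\in\O_i\quad\text{for all }i\in J.$$
So every finite subfamily of the sets $\O_i-a_i$ has a common point in the compact ball $B(\ox+v,\kappa(D+3\ve))$. If $I$ is infinite, the sets are closed, and compactness gives a common point of the whole family in this ball.\h

\begin{Theorem}\label{EP} {\bf (extremal principle for nonconvex models).} Let $\{\O_i\}_{i\in I}$ be locally extremal at $\ox$, and let $\{M_i\}_{i\in I}$ be any model of class $k$ at this point. Then the model is not qualified. Consequently:

{\bf (i)} If $I$ is finite, there are $x_i^*\in N_k(0;M_i)$ such that
\begin{equation}\label{euler}
\sum_{i\in I}x_i^*=0,\qquad\sum_{i\in I}\|x_i^*\|=1.
\end{equation}

{\bf (ii)} If all the $M_i$ are cones, then $0\in\cl\co\bigcup_{i\in I}\{x^*\in N_k(0;M_i)\mid\|x^*\|=1\}$.

{\bf (iii)} If all the $M_i$ are cones and $\bigcap_{i\in I}M_i=\{0\}$, then \eqref{euler} holds with $x_i^*\in N_k(0;M_i)$, at most $n+1$ of which are nonzero.
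\end{Theorem}
\pf For a qualified model, \eqref{est} with $v=0$ shows that $\bigcap_i(\O_i-a_i)$ meets any given neighborhood of $\ox$ once $\sup_i\|a_i\|$ is small. This contradicts local extremality. Assertion (i) is the failure of \eqref{Q0}. Assertion (ii) is the failure of \eqref{Q} with $u_i=0$ for every $c>0$.

To prove (iii), suppose that \eqref{euler} has no finitely supported solution. Compactness of the unit sphere gives $J$ with $\bigcap_{i\in J}M_i=\{0\}$. Since $N\subset N_k$, condition \eqref{nqc} holds, and \eqref{int} yields $\sum_{i\in J}N(0;M_i)=\R^n$. If $M_j\ne\R^n$ for some $j\notin J$, then $N(0;M_j)$ contains a nonzero vector, and we get a solution of \eqref{euler}. Hence $M_j=\R^n$ for all $j\notin J$. Then \eqref{Q} reduces to \eqref{Q0} for the finite family $J$, and the model is qualified, a contradiction. Carath\'eodory's theorem gives the bound $n+1$.\h

With the models (a), which are of class $0$, assertion (i) is the Kruger--Mordukhovich principle. With the models (b), it is the separation of convex tents, by Proposition~\ref{prop}(iii). Assertion (iii) has the nonoverlapping assumption of \cite[Theorem~2.1]{MP2}, but requires extremality of the sets instead of their tangent cones. We turn to the CHIP.

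\begin{Corollary}\label{chip} {\bf (CHIP from a condition on tangent cones).} If the cones $T(\ox;\O_i)$ form a qualified model, then the system has the CHIP at $\ox$, and
$$\widehat N(\ox;\O)\subset N\big(0;T(\ox;\O)\big)\subset\cl\bigcup_J\sum_{i\in J}N\big(0;T(\ox;\O_i)\big).$$
\end{Corollary}
\pf For $v\in\bigcap_iT(\ox;\O_i)$, estimate \eqref{est} gives $\dist(\ox+tv;\O)=o(t)$, so $v\in T(\ox;\O)$. The opposite inclusion is obvious. It remains to use $\widehat N(\ox;\O)=\widehat N(0;T(\ox;\O))$ and Lemma~\ref{cones}.\h

The constant in \eqref{Q} must be independent of $J$. For the planar sets $\O_0=\{x_2\ge x_1^2\}$ and $\O_i=\{x_2\le x_1/i\}$, $i\ge1$, the tangent cones at the origin form a model and each finite subfamily is qualified, yet the CHIP fails. Nor can $N_k$ be replaced by $N$, even for two sets and their tangent cones.

\begin{Example}\label{hopf} {\bf (limiting normals do not suffice).} \rm Identify $\R^4$ with $\mathbb C^2$ and define $H\colon\R^4\to\R^3$ by $H(0):=0$ and
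$$H(z,w):=\big(2z\bar w,\ |z|^2-|w|^2\big)/\|(z,w)\|.$$
This is the homogeneous Hopf map. It is Lipschitzian, even, surjective, and norm-preserving. At $x\ne0$ it is a smooth submersion, and the kernel of $\nabla H(x)$ is spanned by ${\rm i}x=(-x_2,x_1,-x_4,x_3)$. Put
$$K:=\{x\mid x_4\le2(|x_1|+|x_2|+|x_3|)\},\qquad\Gamma:=\{(x,H(x))\mid x\in K\},$$
$$\O_1:=\{(x,H(x),t)\mid x+t^2e_4\in K\},\qquad\O_2:=\R^4\times\{0\}\times\R_+,$$
where $e_4=(0,0,0,1)$. The map $(x,H(x),t)\mapsto(x-t^2e_4,H(x-t^2e_4),t)$ sends $\Lm_1:=\Gamma\times\R$ onto $\O_1$ and moves points by $O(t^2)$. Hence $\Lm_1$ and $\Lm_2:=\O_2$ are the tangent cones at the origin and form a model.

We have $\O_1\cap\O_2=\{0\}$, while $\Lm_1\cap\Lm_2$ is a ray. So the CHIP fails. The system is locally extremal, since any positive shift of $\O_2$ in $t$ makes the sets disjoint.

Nevertheless $\Lm_1,\Lm_2$ satisfy \eqref{nqc}. This amounts to showing that $(0,y^*)\in N(0;\Gamma)$ implies $y^*=0$. By homogeneity, such a vector is either a Fr\'echet normal at the origin or a limiting normal at some $(x,H(x))\in\Gamma$ with $\|x\|=1$. In the first case $y^*=0$, because $K\cup(-K)=\R^4$ and so $H(K)=\R^3$. In the second case $\nabla H(x)^*y^*\in N(x;K)$. A nonzero element of $N(x;K)$ is a positive multiple of one of the vectors $\nu=(\pm2,\pm2,\pm2,1)$, and exists only if $x_4=2(|x_1|+|x_2|+|x_3|)>0$. Then $|\la\nu,{\rm i}x\ra|\ge2x_4-x_4>0$, whereas $\nabla H(x)^*y^*$ is orthogonal to ${\rm i}x$. Hence $\nabla H(x)^*y^*=0$, and $y^*=0$.
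\end{Example}

\section{Applications to Semi-Infinite and Nonsmooth Programming}

Keeping the assumptions of Section~4, consider the problem
\begin{equation}\label{sip}
\text{minimize }\ph(x)\ \text{ subject to }\ x\in\O_i,\quad i\in I,
\end{equation}
where $\ph$ is locally Lipschitzian. The corresponding result \cite[Theorem~4.2]{MP2} assumes the CHIP and the normal regularity of the feasible set. In the next theorem both are replaced by a condition on the model.

\begin{Theorem}\label{kkt} {\bf (optimality conditions via nonconvex models).} Let $\ox$ be a local solution of \eqref{sip}, and let $\{M_i\}_{i\in I}$ be a qualified model at $\ox$. Assume that $I$ is finite or that all the $M_i$ are cones. Then
$$0\in\partial\ph(\ox)+\cl\bigcup_J\sum_{i\in J}N(0;M_i),$$
and the closure can be omitted if $I$ is finite.
\end{Theorem}
\pf Put $M:=\bigcap_iM_i$. By \eqref{est}, $\dist(\ox+v;\O)=o(\|v\|)$ for $v\in M$. Optimality and the Lipschitz property give $\ph(\ox+v)\ge\ph(\ox)-o(\|v\|)$ on $M$. Hence $0\in\partial\ph(\ox)+N(0;M)$ by \eqref{sum}. Since $N\subset N_k$, every finite subfamily satisfies \eqref{nqc}. Now apply \eqref{int} or Lemma~\ref{cones}.\h

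For finitely many constraints this is a Fritz John alternative in which the larger cones occur only in the abnormal case. Our first illustration extends Halkin's rule \cite{H} to arbitrary closed constraint sets.

\begin{Corollary}{\bf (operator constraints without strict differentiability).} Let $\ox$ locally minimize $\ph$ subject to $x\in C$ and $f(x)\in\Theta$, where $C\subset\R^n$ and $\Theta\subset\R^m$ are closed. Let $f$ be continuous near $\ox$ and differentiable at $\ox$. Then one of the following holds:

{\bf (a)} $0\in\partial\ph(\ox)+\nabla f(\ox)^*N(f(\ox);\Theta)+N(\ox;C)$.

{\bf (b)} There is $0\ne y^*\in N_{m-1}(f(\ox);\Theta)$ with $-\nabla f(\ox)^*y^*\in N_{m-1}(\ox;C)$.
\end{Corollary}
\pf In $\R^n\times\R^m$ take $\O_1=\gph f$ with the model $\gph\nabla f(\ox)$, and let $\O_2=C\times\Theta$ be its own model. This model is of class $m-1$. The deformation normals to $\gph\nabla f(\ox)$ are the vectors $(\nabla f(\ox)^*y^*,-y^*)$. If \eqref{Q0} fails, the product rule of Proposition~\ref{prop}(i) gives (b). Otherwise Theorem~\ref{kkt} gives (a).\h

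For complementarity constraints whose data are continuous and differentiable only at $\ox$, Example~\ref{ex}(i) shows that $\ox$ is M-stationary unless there is a nonzero abnormal multiplier of C-type.

Our second illustration is the setting of Sussmann's question. One may think of $\mathcal R$ as a reachable set, of $K$ as a cone of control variations, and of $S$ as the target.

\begin{Corollary}{\bf (transversality conditions for closed targets).} Let $\ox$ locally minimize $\ph$ on $\mathcal R\cap S$, where $S\subset\R^n$ is closed and the closed convex cone $K$ is a model of $\mathcal R$ at $\ox$. Then there is $p$ with $\la p,v\ra\le0$ for all $v\in K$ such that
$$-p\in\partial\ph(\ox)+N(\ox;S)\qquad\text{or}\qquad0\ne-p\in N_{n-1}(\ox;S).$$
\end{Corollary}
\pf The pair $\{K,S-\ox\}$ is a model of class $n-1$, and $N_{n-1}(0;K)$ is the polar of $K$. Failure of \eqref{Q0} gives the second alternative. Otherwise Theorem~\ref{kkt} gives the first.\h

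We do not claim that \eqref{Q} is necessary for the CHIP, nor that the bound $\sum_i\dim L_i\le k+1$ is optimal for every $k$.

\end{document}
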